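# Exact Global Minimization in 1-Bit Compressive Sensing with the Minimax Concave Penalty: A Complexity Threshold for Isotropic Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for nonconvex decoders often concern a global minimizer, whereas algorithms return stationary points. We study when the global minimizer of least squares with the minimax concave penalty (MCP) can be computed. The $n\times p$ measurement matrix is standard Gaussian with normalized columns. The concavity parameter is any $\zeta\ge1$, where $\zeta=1$ corresponds to the $\ell_0$ penalty. Suppose that the data have a $k$-sparse approximation at the level of the penalty. We prove that, for most values of the regularization parameter, the global minimizer is the only sparse stationary point and is computable in polynomial time once $n\gtrsim\min\{k/(1-1/\zeta),\,k^2\}\log p$. Neither a minimum signal strength nor restricted convexity is needed. Conversely, suppose that $n$ is polynomially larger than $k$ and polynomially smaller than this threshold, and that $p\ge n$ is polynomial in $n$. Then, for adversarially chosen sign data, the problem is NP-hard on most Gaussian matrices and for most values of the regularization parameter.

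**Keywords:** 1-bit compressive sensing; minimax concave penalty; best subset selection; global minimizer; computational complexity

**MSC:** 65F22; 90C26; 68Q17

## 1. Introduction

In 1-bit compressive sensing (CS), a sparse signal is recovered from the signs of its linear measurements [1]. For Gaussian measurements, least squares identifies the signal up to scale, even after noise and sign flips [2,3]. Jia and Zhu [4] combined this loss with the minimax concave penalty of Zhang [5]. They bounded the error of a *global minimizer* and, following [6], used a Newton method with continuation to solve the *stationarity equations*. This leaves open whether the estimator that is analyzed is the one that is computed, and whether it can be computed at all. The question is sharpest when the concavity parameter $\zeta$ is close to one. There the penalty introduces the least bias, and at $\zeta=1$ the problem is equivalent to $\ell_0$-penalized least squares [7].

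Natarajan [8] and Chen et al. [9] proved that such problems are NP-hard for worst-case matrices. Lin et al. [10] obtained a conditional barrier in terms of the condition number. Positive results have mainly followed two routes. Refs. [5,11–13] use restricted convexity, which for Gaussian matrices requires $n\gtrsim k/(1-1/\zeta)^2$ and therefore excludes $\zeta=1$. Refs. [14,15] assume that all nonzero coefficients are large, so that the minimizer is the oracle estimator. Closest to our argument, Carlsson et al. [16] certified a stationary point when none of its coordinates falls in a window around the threshold whose width is set by the restricted isometry constant. Sakata and Xu [17] studied the stability of nonconvex regression by nonrigorous methods of statistical physics. The scale $n\approx k^2$ is known from other problems, including the certification of restricted isometries under a planted subgraph hypothesis [18] and entrywise recovery of adaptively chosen signals [19].

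In this paper, we show that for isotropic Gaussian matrices and worst-case sign data the threshold lies, up to subpolynomial factors, at

$$n\approx\min\Big\{\frac{k}{1-1/\zeta},\;k^2\Big\}.$$

Above it, the sparse stationary point is unique for most values of the regularization parameter $\lambda$, even if many coordinates lie in the window just described. The proof uses the concavity of the optimal value in $\lambda^2$, in the spirit of the isolation arguments of [20], but with one scalar parameter and no randomness in the data. Below the threshold, we encode an arbitrary graph in a given Gaussian matrix by choosing only the sign vector. The positive result also covers the random 1-bit model of [4] with identity covariance. The hardness result needs signs that depend on the matrix.

The rest of the paper is arranged as follows. Section 2 fixes the notation and quotes two lemmas. Section 3 proves the uniqueness theorem and gives the algorithm. Section 4 proves the hardness result, and Section 5 concludes.

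## 2. Preliminaries

The random 1-bit model is

$$y=c\odot\operatorname{sign}(Ax^\natural+b).\tag{1}$$

Here $A\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries, $x^\natural$ is a fixed $k$-sparse unit vector, and $b\sim\mathcal N(0,\epsilon^2I)$. The entries of $c$ are independent signs with $P(c_i=1)=\eta\ne1/2$, and $A,b,c$ are independent. By [3], $\mathbb E[A^ty/n]=\alpha x^\natural$ with $\alpha=(2\eta-1)\sqrt{2/(\pi(1+\epsilon^2))}$.

Let $B$ be $A$ with its columns scaled to unit length, and put $v=y/\sqrt n$. For $\zeta\ge1$, we minimize

$$\mathcal L_\lambda(x)=\tfrac12\|v-Bx\|^2+\sum_{j=1}^p\rho_\lambda(x_j),\qquad
\rho_\lambda(t)=\begin{cases}\lambda|t|-t^2/(2\zeta),&|t|<\zeta\lambda,\\ \zeta\lambda^2/2,&|t|\ge\zeta\lambda.\end{cases}\tag{2}$$

The minimum $V(\lambda)$ is attained, because a quadratic that is bounded below on a polyhedron attains its infimum. If $\zeta=1$, then $\mathcal L_\lambda$ is affine in each coordinate on $[0,\lambda]$ and on $[-\lambda,0]$. Moving the coordinates of a minimizer to the endpoints gives a minimizer of $\frac12\|v-Bx\|^2+\frac{\lambda^2}2\|x\|_0$.

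We write $\|\cdot\|$ for the Euclidean and operator norms. Running time counts arithmetic operations, square roots, comparisons and random draws on real numbers. A task is called NP-hard if a randomized polynomial-time algorithm for it would give one for the independence number of a graph.

Set

$$\omega=1-1/\zeta,\qquad E=B^tB-I,\qquad \psi(t)=\rho_\lambda(t)+t^2/2,\qquad u(x)=x+B^t(v-Bx).$$

We call $u(x)$ the *field* of $x$. Expanding the square gives

$$\mathcal L_\lambda(x+h)-\mathcal L_\lambda(x)=\sum_j\big[\psi(x_j+h_j)-\psi(x_j)-u_j(x)h_j\big]+\tfrac12h^tEh.\tag{3}$$

The function $\psi$ is convex. It has the following properties, where $w\in\partial\psi(t)$:

- (P1) $|w-t|\le\lambda$ and $(w-t)t\ge0$, and $|w|\ge\lambda$ if $t\neq0$.
- (P2) $t=0$ if $|w|<\lambda$, and $t=w$ if $|w|>\zeta\lambda$.
- (P3) $\psi(t)\ge\lambda|t|$, and $\psi(t)-\omega t^2/2$ is convex.

**Definition 1.** *A point $x$ is $\xi$-stationary if there is a vector $w$ with $w_j\in\partial\psi(x_j)$ for all $j$ and $\|w-u(x)\|\le\xi$. It is stationary if this holds with $\xi=0$. A coordinate is zero, middle or outer according as $x_j=0$, $0<|x_j|<\zeta\lambda$ or $|x_j|\ge\zeta\lambda$. The pattern of $x$ records these types and the signs.*

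Global minimizers are stationary. For $\zeta>1$, stationarity is the thresholding system solved in [4,6].

**Lemma 1** ([21], Theorem 5.58). *Let $X$ have $r$ independent columns, uniform on the unit sphere of $\mathbb R^d$. If $t\geq 0$ and $\sqrt r+t\le\sqrt d$, then $\|X^tX-I\|\le C(\sqrt r+t)/\sqrt d$ with probability at least $1-2e^{-t^2}$, where $C$ is an absolute constant.*

**Lemma 2** (Gram–Schmidt walk [22]). *Given vectors $z_1,\dots,z_n$ of norm at most one and $y^0\in[-1,1]^n$, a randomized polynomial-time algorithm returns $y\in\{-1,1\}^n$ such that $\sum_i(y_i-y_i^0)z_i$ is sub-Gaussian with an absolute constant.*

## 3. The Global Minimizer of Least Squares with MCP

### 3.1. Uniqueness for Most Regularization Parameters

The results of this subsection are deterministic.

**Assumption 1.** *The columns of $B$ have unit length, and $\|E_{JJ}\|\le\mu\sqrt{|J|}$ whenever $|J|\le\mu^{-2}$.*

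**Assumption 2.** *We have $\|v\|\le1$, and there is a $k$-sparse $x^\circ$ such that $\|B_J^t(v-Bx^\circ)\|\le\lambda_0\sqrt k/8$ whenever $|J|\le k$.*

Fix $\tau\in(0,1)$, the fraction of parameters to be discarded, and put $K=k/\tau$. Throughout this section, $p\ge2$, both assumptions hold, and

$$\mu\le c_0\lambda_0,\qquad K\mu^2\le c_0\tag{4}$$

for a sufficiently small absolute constant $c_0$. A vector is called *sparse* if it has at most $s=\lfloor(16\mu)^{-2}\rfloor$ nonzero entries. Thus $s\ge\max\{36/\lambda_0^2,K\}$, and $\|E_{JJ}\|\le1/8$ for $|J|\le4s$.

**Lemma 3.** *Let $\lambda\ge\lambda_0/2$. Every global minimizer is sparse. Every sparse $(\lambda/8)$-stationary point $x$ satisfies $\|x\|_0\le2k$ and $\|x-x^\circ\|\le2\lambda\sqrt k$.*

**Proof.** A global minimizer has $\mathcal L_\lambda(x)\le\mathcal L_\lambda(0)\le1/2$. Each coordinate with $|x_j|\ge\zeta\lambda/2$ has penalty at least $3\lambda^2/8$, so there are at most $4/(3\lambda^2)$ of them. Every other nonzero coordinate satisfies $|B_j^t(v-Bx)|\ge\lambda/2$. Any set $J$ of at most $4s$ such coordinates obeys $|J|\lambda^2/4\le9/8$, so there are at most $9/(2\lambda^2)$ of these. Hence $\|x\|_0\le6/\lambda^2\le s$.

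For the second claim, put $h=x-x^\circ$, $z=B^t(v-Bx^\circ)$ and $e=w-u(x)$. Let $J=\operatorname{supp}x\setminus\operatorname{supp}x^\circ$ and $r=\max\{|J|,k\}$. Averaging in Assumption 2 gives $\|z_{J'}\|\le\frac\lambda4\sqrt{\max\{|J'|,k\}}$ for every set $J'$.

We have $B^tBh=z+e-(w-x)$, and $(w_j-x_j)h_j\ge0$ on $J$. By (P1),

$$\tfrac78\|h\|^2\le\|Bh\|^2\le\Big(\tfrac{\sqrt2}4+\tfrac18+1\Big)\lambda\sqrt r\,\|h\|,$$

so $\|h\|\le2\lambda\sqrt r$. On $J$ we have $w=z+e-Eh$ and $|w_j|\ge\lambda$. Therefore $\sqrt{|J|}\le(\frac14+\frac18+\frac14)\sqrt r$, which forces $r=k$. □

For a global minimizer $x^*$ with field $u^*$, define the set of nearly critical coordinates

$$Z(\Delta)=\{j:\ \big||u_j^*|-\lambda\big|\le\Delta\lambda\},\qquad\text{and put}\quad\Delta_0=K\mu^2+\zeta-1.$$

The field $u^*$ may jump as $\lambda$ varies, so $|Z(\Delta)|$ cannot be averaged over $\lambda$ directly. We control it through the curvature of the optimal value.

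**Lemma 4.** *Let $\zeta\le2$. There are absolute constants $c_1,C_1>0$ and a set $\Lambda\subseteq[\lambda_0,2\lambda_0]$ of measure at least $(1-\tau)\lambda_0$ such that, for every $\lambda\in\Lambda$ and every global minimizer,*

$$|Z(\Delta)|\le C_1K\Delta\qquad\text{whenever }\Delta_0\le\Delta\le c_1.$$

**Proof.** Put $\theta=\lambda^2$ and $W(\theta)=V(\sqrt\theta)$. The derivative

$$\partial_\theta\rho_\lambda(t)=\tfrac12\min\{|t|/\lambda,\zeta\}$$

is nonnegative and nonincreasing in $\theta$. Hence $W$ is concave and nondecreasing. By Lemma 3, its right derivative at $\lambda_0^2/4$ is at most $2k$. The measure $\nu=-W''$ on $(\lambda_0^2/4,\infty)$ therefore has mass at most $2k$.

By the Hardy–Littlewood maximal inequality, all $\theta$ outside a set of measure $2\tau\lambda_0^2$ satisfy $\nu((\theta-t,\theta+t))\le6Kt/\lambda_0^2$ for every $t>0$. Let $\Lambda$ consist of the corresponding $\lambda\in[\lambda_0,2\lambda_0]$. It has the stated measure. For $\lambda\in\Lambda$ and $0<a\le1/2$,

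$$2W(\theta)-W(\theta+a\theta)-W(\theta-a\theta)\le24Ka^2\theta.\tag{5}$$

Let $\Delta_0\le\Delta\le1$, and take $J\subseteq Z(\Delta)$ with $1\le r=|J|\le K$. Form $x^+$ from $x^*$ by setting the coordinates in $J$ to $0$, and form $x^-$ by setting them to $\lambda\operatorname{sign}(u^*_j)$.

For $j\in J$, properties (P1) and (P3) give $|x_j^*|\le2\lambda$ and $u_j^*x_j^*-\psi(x_j^*)\le2\Delta\theta$. Also $\psi(\lambda)-|u_j^*|\lambda\le2\Delta\theta$. Each coordinate moves by at most $2\lambda$, so (3)yields

$$\mathcal L_\lambda(x^+)+\mathcal L_\lambda(x^-)\le2W(\theta)+(6\Delta+4\mu\sqrt r)\,r\theta.$$

Use $x^\pm$ as trial points at $\theta\pm a\theta$. The objective is concave in $\theta$, and its $\theta$-derivative at $x^-$ exceeds that at $x^+$ by $r/2$. Together with (5), this gives

$$ar/2-(6\Delta+4\mu\sqrt r)\,r\le24Ka^2.$$

The choice $a=r/(96K)$ gives $r\le384K(6\Delta+4\mu\sqrt r)$. Since $K\mu^2\le\Delta$, it follows that $r\le C_1K\Delta$ with an absolute $C_1\geq 1$.

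Finally, let $c_1=1/(4C_1)$. If $Z(\Delta)$ is nonempty, take $r=\min\{|Z(\Delta)|,\lfloor K\rfloor\}$. For $\Delta\le c_1$ we get $r\le K/4$, so $r=|Z(\Delta)|$. □

**Theorem 1.** *Under Assumptions 1 and 2 and condition (4), for every $\zeta\ge1$ there is a set $\Lambda\subseteq[\lambda_0,2\lambda_0]$ of measure at least $(1-\tau)\lambda_0$ with the following properties. Let $\lambda\in\Lambda$, let $x^*$ be a global minimizer, and let $x$ be sparse and $\xi$-stationary with $\xi\le\lambda\mu^2$.*

*(a) If $CK\mu^2\le\max\{\omega,1/K\}$, then $\|x-x^*\|\le5\xi/\mu^2$. In particular, $x^*$ is the only sparse stationary point.*

*(b) Otherwise, the patterns of $x$ and $x^*$ differ in at most $C'K^2\mu^2$ coordinates.*

*Here $C$ and $C'$ are absolute constants.*

**Proof.** Put $h=x-x^*$ and $g=w-u^*$, so that $\|g+Eh\|\le\xi$. Let $U$ be the union of the two supports. By Lemma 3, $|U|\le4k$. With $\delta=2\mu\sqrt k\le1/8$, we have

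$$\|g_U\|\le\delta\|h\|+\xi,\qquad |g_j|\ge\omega|h_j|,\tag{6}$$

where the second inequality follows from (P3).

If $\zeta-1>c_1/60$, then $\omega$ is bounded below by a constant. For small $c_0$ we are in case (a) and $\delta\le\omega/2$, so (6) gives $\|h\|\le2\xi/\omega$ for every $\lambda$. From now on, assume $\zeta-1\le c_1/60$ and take $\Lambda$ from Lemma 4.

Let $D$ consist of those $j\in U$ for which the segment from $w_j$ to $u_j^*$ meets $\{t:\lambda\le|t|\le\zeta\lambda\}$, and put $r=|D|$. By (P2), the patterns agree outside $D$, and $h=g$ on $U\setminus D$. Splitting $h$ between $D$ and $U\setminus D$ gives

$$\|h_{U\setminus D}\|\le\delta\|h\|+\xi,\qquad\|g_D\|\le(\mu\sqrt r+\delta^2)\|h\|+2\xi.\tag{7}$$

The gain over restricted convexity comes from the fact that $\delta$ appears squared in the second bound.

Suppose $r\ge1$. By (P1), $|h_j-g_j|\le2\lambda$. Hence $\|h\|\le\|g_U\|+2\lambda\sqrt r$, and so $\|h\|\le3\lambda\sqrt r$. Now (7) gives

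$$\|g_D\|/\sqrt r\le(3\mu\sqrt r+14K\mu^2)\lambda.$$

At least half of the indices in $D$ have $|g_j|$ at most twice this bound. They belong to $Z(\Delta)$ with $\Delta=6\mu\sqrt r+29\Delta_0\le c_1$. Lemma 4 gives $r/2\le C_1K(6\mu\sqrt r+29\Delta_0)$, and therefore

$$r\le C_2K\Delta_0.\tag{8}$$

This also holds if $r=0$. Note that $\Delta_0\le K\mu^2+2\omega$.

Suppose first that $\omega\ge C_3K\mu^2$ for a large constant $C_3$. Then (8) implies $\mu\sqrt r+\delta^2\le\omega/4$. By (6) and (7), $\|h_D\|\le\|h\|/4+2\xi/\omega$. Adding the bound on $U\setminus D$ gives $\|h\|\le5\xi/\omega\le5\xi/\mu^2$.

Choose $C>\max\{C_3,C_2(1+2C_3)\}$. If the hypothesis of (a) holds but $\omega<C_3K\mu^2$, then $CK^2\mu^2\le1$. In this case (8) gives $r=0$, and (7) gives $\|h\|\le2\xi$. This proves (a).

In case (b), $\Delta_0\le(1+2C)K\mu^2$, and the claim follows from (8). □

### 3.2. Algorithm for (2)

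The proximal map of $\psi$ is

$$\mathcal T(t)=\begin{cases}0,&|t|\le\lambda,\\ \operatorname{sign}(t)\,(|t|-\lambda)/(1+\omega),&\lambda<|t|\le2\zeta\lambda,\\ t/2,&|t|>2\zeta\lambda.\end{cases}$$

Consider a pattern with support $S$, and let $I_{\rm mid}$ be the diagonal indicator of its middle coordinates. A stationary point with this pattern solves

$$(B_S^tB_S-\zeta^{-1}I_{\rm mid})\,x_S=B_S^tv-\lambda I_{\rm mid}\operatorname{sign}(x_S).\tag{9}$$

**Algorithm 1**

1. Input $B,v,\lambda,\zeta$, a tolerance $\xi\le\lambda\mu^2$ and a radius $r\ge0$. Set $x^0=0$.
2. Iterate $x^{i+1}=\mathcal T(x^i+u(x^i))$ coordinatewise until $p\|x^{i+1}-x^i\|\le\xi$. Put $x=x^{i+1}$.
3. If $r=0$, output $x$.
4. Otherwise, list all patterns that differ from that of $x$ in at most $r$ coordinates. Solve (9) whenever it is nonsingular, and output the solution with the smallest objective value.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold, and let $\lambda\in\Lambda$. In case (a), for any $a\in(0,1)$, Algorithm 1 with $r=0$ and $\xi=\mu^2\min\{\lambda,a/5\}$ returns a point within distance $a$ of $x^*$, in time polynomial in $n,p,1/\mu$ and $\log(1/a)$. In case (b), with $r=\lceil C'K^2\mu^2\rceil$ and $\xi=\lambda\mu^2$, it returns a global minimizer in time $\operatorname{poly}(n,1/\mu)\,p^{\mathcal O(1+K^2\mu^2)}$.*

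**Proof.** Suppose that $x^i$ is sparse and $\mathcal L_\lambda(x^i)\le1/2$. Then $\|v-Bx^i\|\le1$ and $\|Bx^i\|\le2$. The vector $x^i+u(x^i)=2x^i+B^t(v-Bx^i)$ therefore has norm at most $6$ on any set of at most $s+1$ coordinates. Hence $\|x^{i+1}\|_0\le36/\lambda^2\le s$.

Write $d^i=x^{i+1}-x^i$. The definition of the proximal map and (3) give

$$\mathcal L_\lambda(x^{i+1})\le\mathcal L_\lambda(x^i)-\|d^i\|^2/4.$$

By induction, these facts hold for all $i$. Moreover, $u(x^i)-d^i$ is a subgradient at $x^{i+1}$ and $\|E-I\|\le p$, so $x^{i+1}$ is $p\|d^i\|$-stationary. At most $2p^2/(\lambda\mu^2)^2$ steps have $p\|d^i\|>\lambda\mu^2$.

In case (a), put $G_i=\mathcal L_\lambda(x^i)-V(\lambda)$. At each of the remaining steps, (3) and Theorem 1 give

$$G_{i+1}\le p\|d^i\|\,\|x^{i+1}-x^*\|+\tfrac1{16}\|x^{i+1}-x^*\|^2\le28p^2\mu^{-4}(G_i-G_{i+1}).$$

Thus $G_i$ decreases geometrically at an inverse polynomial rate. Since $\|d^i\|^2\le4G_i$, the first claim follows.

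In case (b), it suffices to find a global minimizer for which (9) is nonsingular. Take one with the fewest middle coordinates, and suppose that the matrix has a null vector $h\neq0$. Since $B_S^tB_S$ is positive definite, $h$ has a nonzero middle entry.

Move along $h$ until a middle coordinate first reaches $0$ or $\pm\zeta\lambda$. The quadratic associated with the pattern is constant along this path. It bounds $\mathcal L_\lambda$ from above, and strictly so if an outer coordinate has ceased to be outer. By optimality, all outer coordinates remain outer. We obtain a minimizer with fewer middle coordinates, which is a contradiction. □

**Corollary 1.** *Let $A$ be standard Gaussian and $n\ge CK\log p$, with $C$ a sufficiently large absolute constant. With probability $1-\mathcal O(1/p)$, Theorems 1 and 2 apply with $\mu\asymp\sqrt{\log p/n}$ in each of the following settings:*

*(i) $y$ follows model (1) and $\lambda_0\ge C\sqrt{\log p/n}$;*

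*(ii) $\lambda_0=12/\sqrt k$, simultaneously for all $y\in\{-1,1\}^n$.*

*Case (a) holds if $n\ge C\min\{K/\omega,K^2\}\log p$. In setting (i), moreover, $\|x^*/\alpha-x^\natural\|\le C\lambda\sqrt k/|\alpha|$.*

**Proof.** Lemma 1 and a union bound give Assumption 1. In (ii), take $x^\circ=0$. In (i), take $x^\circ_j=\alpha x_j^\natural\|A_j\|/\sqrt n$, where $A_j$ is the $j$th column of $A$. Each entry of $A^t(y-\alpha Ax^\natural)$ is a sum of $n$ independent centered variables with bounded subexponential norm. Bernstein's inequality gives $\|B^t(v-Bx^\circ)\|_\infty=\mathcal O(\mu)$ and $\|A_j\|/\sqrt n=1+\mathcal O(\mu)$. This verifies Assumption 2, and the error bound follows from Lemma 3. □

**Remark 1.** *Part (a) of Theorem 1 does not depend on the algorithm. If the Newton methods of [4,6], or any other method, stop at a stationary point with at most $s\asymp n/\log p$ nonzero entries and $\lambda\in\Lambda$, they have found the global minimizer. The set $\Lambda$ depends on the data, but a uniformly random $\lambda\in[\lambda_0,2\lambda_0]$ belongs to it with probability at least $1-\tau$.*

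Table 1 compares the results.

**Table 1.** Global minimization of (2) for standard Gaussian matrices, with logarithmic factors omitted.

| Approach | Measurements | Further restriction | Conclusion |
|---|---|---|---|
| Restricted convexity [5,11–13] | $n\gtrsim k/\omega^2$ | $\zeta>1$ | Unique sparse solution |
| Oracle property [14,15] | $n\gtrsim k$ | All nonzero coefficients large | Oracle estimator is optimal |
| Corollary 1 | $n\gtrsim\min\{k/\omega,k^2\}$ | Most $\lambda$ | Unique sparse solution, polynomial time |
| Corollary 2 | Polynomially below $\min\{k/\omega,k^2\}$ | Adversarial signs | NP-hard, even for most $\lambda$ |

## 4. Hardness below the Threshold

### 4.1. The Main Result

**Theorem 3.** *Fix $d\ge1$. Let $\mathcal G$ be a graph with $m$ vertices and at least one edge. Suppose that $n\le p\le m^d$ and*

$$m^{100}\sqrt n\le k\le\frac n{m^{100}},\qquad0\le\zeta-1\le\frac k{m^{100}n},\qquad m^{30}\max\Big\{\frac{n^{1/4}}k,\frac1{\sqrt n}\Big\}\le\lambda_0\le\frac{12}{\sqrt k}.$$

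*Given $\mathcal G$ and a standard Gaussian matrix $A$, a randomized polynomial-time algorithm constructs $y\in\{-1,1\}^n$ such that the following holds with probability $1-o(1)$ as $m\to\infty$. Assumptions 1 and 2 are satisfied with $\mu\asymp\sqrt{\log p/n}$. For all but a fraction $2/m$ of $\lambda\in[\lambda_0,2\lambda_0]$, the independence number of $\mathcal G$ is computable in polynomial time from the construction and any approximation of $V(\lambda)$ within $n^{-2}$.*

To state the resulting dichotomy, say that an algorithm *solves* (2) if, with probability at least $3/4$ over $A$, it has the following property. For every $y\in\{-1,1\}^n$, it outputs $x$ with $\mathcal L_\lambda(x)\le V(\lambda)+n^{-2}$, with probability at least $3/4$ over its own randomness and a uniform $\lambda\in[12/\sqrt k,24/\sqrt k]$.

**Corollary 2.** *Fix an integer $a\ge1$ and rationals $\beta\in(0,1)$ and $\gamma>0$, where $\gamma=\infty$ is also allowed. Let $p=n^a$, $k=\lceil n^\beta\rceil$ and $\zeta=1+n^{-\gamma}$. For large $n$, problem (2) can be solved in polynomial time if $\beta<\max\{1/2,1-\gamma\}$. Solving it is NP-hard if $\beta>\max\{1/2,1-\gamma\}$.*

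**Proof.** The first claim follows from Corollary 1(ii) with $\tau=1/4$. For the second, take $n$ to be a sufficiently large fixed power of $m$. Theorem 3 then yields the independence number with probability at least $9/16-o(1)$, and repetition amplifies this. □

### 4.2. Construction of the Signs

We use three disjoint sets of columns. The set $D$ represents the vertices. The set $F$ is forced into the solution, and eliminating it creates interactions along the edges. The columns of $L$ enter in batches as $\lambda$ decreases, and they keep the fields of the vertices just above the moving threshold.

Let $\mu=C\sqrt{\log p/n}$ and let $M$ be the adjacency matrix of $\mathcal G$. Put

$$\varrho=\frac k{m^{20}n},\quad N=\Big\lceil\frac k{m^7}\Big\rceil,\quad\kappa=\frac{2N}{\pi n},\quad T=\Big\lceil\frac{m^2}\kappa\Big\rceil,\quad w=\Big\lceil\frac{m\sqrt n}T\Big\rceil,\quad\ell=wT.$$

Here $\kappa$ is the strength of an edge, $\varrho$ is the scale of negligible errors, and $L$ has $T$ batches of size $w$. For large $m$, the hypotheses imply

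$$\begin{gathered}\kappa\asymp m^{13}\varrho,\qquad 1/T\asymp m^{11}\varrho,\qquad\ell\asymp m\sqrt n,\\ \mu+\ell\mu^2\le m^{-78}\varrho,\qquad\mu\sqrt k\le m^{-49},\qquad\mu\le m^{-29}\lambda_0.\end{gathered}\tag{10}$$

**Step 1.** Let $D=\{1,\dots,m\}$, $O=B_D(B_D^tB_D)^{-1/2}$ and $o_j=O^tB_j$. For each edge $\{i,i'\}$, examine $3N$ new columns and put into $F$ the first $N$ that satisfy $(o_j)_i(o_j)_{i'}<0$. Set

$$\sigma=|F|/n,\qquad\chi=\sqrt{1-\sigma}\,(1+\kappa/2).$$

Then $\kappa\le\sigma\le m^2\kappa$.

**Step 2.** Let $L$ consist of $\ell$ new columns, indexed by $l=1,\dots,\ell$, and let $L_t$ contain the first $t$ of them. Let $\Pi_t$ be the projection onto the orthogonal complement of the columns in $F\cup L_t$. Let $q_l$ be $\Pi_{l-1}$ applied to the $l$th column of $L$ and then normalized. Put

$$a_l=B_D^tq_l,\qquad H_l=\lambda_0\Big(3-\frac{5\lceil l/w\rceil}{2T}\Big).$$

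Starting from $f_0=0$, choose $\varepsilon_l\in\{-1,1\}$ with $\varepsilon_l\langle a_l,f_{l-1}\rangle\le0$, and set

$$f_l=f_{l-1}+\varepsilon_lH_la_l-\frac{5\chi\lambda_0}{2\ell}\mathbf 1.$$

This is the usual greedy rule of online vector balancing; see, e.g., [23].

**Step 3.** Let $v_D$ be the vector in the range of $\Pi_\ell B_D$ with $B_D^tv_D=\frac12\chi\lambda_0\mathbf 1$. Define

$$v^1=\sum_{l=1}^\ell\varepsilon_lH_lq_l+v_D,\qquad v^0=\frac{m^2}{\sqrt k}B_F\mathbf 1+v^1.$$

**Step 4.** Let $P$ be the projection onto the range of $\Pi_0B_{D\cup L}$. Let $\mathbf e_i$ be the coordinate vectors, and put $P_{\max}=\max_i\|P\mathbf e_i\|$. Apply Lemma 2 to $y^0=\sqrt n\,v^0$ and $z_i=(\mathbf e_i,P\mathbf e_i/P_{\max})/\sqrt2$. The output is $y$, and we write $v=y/\sqrt n=v^0+e$.

Fewer than $n$ columns are examined. If a step cannot be carried out, we output an arbitrary sign vector.

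### 4.3. Analysis of the Construction

For $j\notin F$, put $\tilde B_j=\Pi_0B_j/\|\Pi_0B_j\|$, and let $\tilde E=\tilde B^t\tilde B-I$. Let $\bar x^{(t)}$ be the least-squares fit of $\Pi_0v$ on $\tilde B_{L_t}$, and let $\bar u^{(t)}=\bar x^{(t)}+\tilde B^t\Pi_tv$ be its field. We write $B_F^+$ for the pseudoinverse of $B_F$.

**Lemma 5.** *With probability $1-o(1)$, the construction succeeds, Assumptions 1 and 2 hold, and the following bounds hold for all $0\le t\le\ell$.*

*(i) $\Gamma_t:=B_D^t\Pi_tB_D=(1-\sigma)I+\kappa M+\mathcal O(\varrho)$ in operator norm.*

*(ii) For $j\notin F$, $\|\Pi_0B_j\|^2\le1-\sigma/2$ and $\|B_F^+B_j\|_\infty=\mathcal O(\mu)$.*

*(iii) If $U\cap F=\emptyset$ and $|U|\le n/m$, then $\|\tilde E_{UU}\|=\mathcal O(\mu\sqrt{m|U|}+m\kappa)$ and $\|\tilde E_{U\setminus D,\,U}\|=\mathcal O(\mu\sqrt{m|U|})$.*

*(iv) All entries of $B^te$, $B^t\Pi_0e$ and $B_F^+e$ are $\mathcal O(\mu)$.*

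*(v) $B_D^t\Pi_tv=\chi\lambda_0\big(3-\frac{5t}{2\ell}\big)\mathbf 1+\mathcal O(\lambda_0\varrho)$ entrywise.*

*(vi) For the $l$th column of $L$, $|\bar u_l^{(t)}|=H_l+\mathcal O\big(\lambda_0\varrho+\lambda_0\mu\sqrt{|l-t|\log p}\big)$. For $j\notin D\cup F\cup L$, $\bar u_j^{(t)}=\mathcal O(\mu)$.*

**Proof.** Step 1 succeeds with high probability by a binomial tail bound. Condition on $B_D$ and on the signs examined in that step. The columns outside $D$ are then independent, and each has density at most $2$ with respect to the uniform law. Thus tail bounds for $r$ uniform columns remain valid up to a factor $2^r$, which is absorbed in the union bounds. Assumption 1 concerns the original matrix and follows from Lemma 1.

(i) A uniform unit vector in $\mathbb R^n$ has $\mathbb E|o_io_{i'}|=2/(\pi n)$ for $i\neq i'$, and its signs are independent of its magnitudes. Hence $\sum_{j\in F}o_jo_j^t$ has mean $\sigma I-\kappa M$. By Chebyshev's inequality in the Frobenius norm, its deviation is at most $m^2\sqrt k/n\le\varrho$ with high probability.

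Replacing $(B_F^tB_F)^{-1}$ by $I$ in $O^t(I-\Pi_0)O$ costs $\mathcal O(\mu\sqrt k\cdot k/n)$. Replacing $O$ by $B_D$ costs $\mathcal O(\mu\sqrt m)$. Finally, $\Gamma_t=\Gamma_0-\sum_{l\le t}a_la_l^t$, and $\|a_l\|=\mathcal O(\mu\sqrt m)$ because $q_l$ is conditionally uniform on a sphere of dimension at least $n/2$. All these errors are $\mathcal O(\varrho)$ by (10).

(ii) For $j\in D$, the first bound follows from (i). For other $j$, it follows from the concentration of the projection of $B_j$ onto an independent subspace of dimension $\sigma n$. The entry of $B_F^+B_j$ indexed by $i\in F$ equals $\langle B_i,\Pi'B_j\rangle/\|\Pi'B_i\|^2$, where $\Pi'$ projects off the columns in $F\setminus\{i\}$. The numerator is $\mathcal O(\mu)$ by the independence of $B_i$. The denominator is at least $1/2$ by Assumption 1.

(iii) Condition also on $B_F$. Lemma 1 bounds the block outside $D$. The entries between $D$ and its complement are $\mathcal O(\mu)$. The block on $D$ has norm $\mathcal O(m\kappa)$ by (i).

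(iv) Steps 1–3 commute with rotations of $\mathbb R^n$. Hence the direction of $v^0$ and the range of $P$ are uniformly distributed. We have $\|v^1\|^2=\mathcal O(\ell\lambda_0^2)$ and $\|v^0\|^2=\mathcal O(1/m)$. With high probability, therefore, $\|y^0\|_\infty\le1$ and $P_{\max}=\mathcal O(\sqrt{\ell/n})$.

Take any polynomially long list of vectors $q$ determined by $B$. By Lemma 2, $\langle q,e\rangle=\mathcal O(\mu\|q\|)$ for all of them, which proves (iv). For those in the range of $P$, the lemma and the lower bound on $\lambda_0$ give

$$\langle q,e\rangle=\mathcal O\big(\mu\sqrt{\ell/n}\,\|q\|\big)=\mathcal O(\lambda_0\varrho\|q\|).\tag{11}$$

Since $v^0$ is a combination of at most $k$ columns, (iv) also implies Assumption 2.

(v) We first bound $f_l$. Condition on all columns outside $L$, and reveal $q_1,q_2,\dots$ in turn. Stop if $\Gamma_{l-1}\succeq I/4$ fails, which does not happen under Assumption 1.

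Before stopping, $|\langle a_l,z\rangle|$ has conditional mean at least $c/\sqrt n$ for every unit vector $z$. We may truncate $\|a_l\|$ at $C\mu\sqrt m$, since the conditional probability of exceeding this level is at most $n^{-10}$. For $f\neq0$,

$$\|f+g\|\le\|f\|+\frac{\langle f,g\rangle}{\|f\|}+\frac{\|g\|^2}{2\|f\|}.$$

Measure lengths in units of $\lambda_0/\sqrt n$. The increments of $f_l$ then have norm $\mathcal O(\sqrt{m\log p})$, and their deterministic part has norm $\mathcal O(m^{-1/2})$. So $\|f_l\|$ has drift at most $-c'<0$ while it exceeds $m^2$.

By Azuma's inequality, an excursion above $m^2$ with prescribed endpoints reaches $2m^2$ with probability at most $\exp(-c''m/\log p)$. A union bound gives

$$\max_l\|f_l\|\le2m^2\lambda_0/\sqrt n\le\lambda_0\varrho.$$

By construction,

$$B_D^t\Pi_tv^0=\sum_{l>t}\varepsilon_lH_la_l+\tfrac12\chi\lambda_0\mathbf 1=\chi\lambda_0\Big(3-\frac{5t}{2\ell}\Big)\mathbf 1+f_\ell-f_t.$$

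The columns of $\Pi_tB_D$ lie in the range of $P$, so (11) proves (v).

(vi) Write $\tilde B_L=QR$, where $Q=(q_1,\dots,q_\ell)$ and $R$ is upper triangular. By rotation invariance, $R$ is independent of $Q$ and of the columns outside $L$. The construction uses $L$ only through $Q$, so $R$ is independent of $(Q,v)$.

Given their magnitudes, the off-diagonal entries of $R$ have independent symmetric signs. With high probability these entries are $\mathcal O(\mu)$, and then $R_{ll}=1-\mathcal O(\ell\mu^2)$. Put $b_l=\langle q_l,v\rangle$, so that $|b_l|=H_l+\mathcal O(\lambda_0\varrho)$ by (11). Then

$$\bar u_l^{(t)}=R_{ll}b_l+\sum_{t<i<l}R_{il}b_i\quad(l>t),\qquad R_{ll}\bar u_l^{(t)}=b_l-\sum_{l<i\le t}R_{li}\bar u_i^{(t)}\quad(l\le t).$$

Hoeffding's inequality bounds the first sum. In the second, the coefficients $\bar u_i^{(t)}$ depend only on rows of $R$ below row $l$. The same inequality therefore applies by backward induction, which also maintains $|\bar u_i^{(t)}|\le4\lambda_0$.

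Finally, under the conditioning at the start of the proof, a column outside $D\cup F\cup L$ is independent of $\Pi_tv$, which has norm at most one. Also $\|\Pi_0B_j\|\ge1/2$ by Assumption 1. Its field is therefore $\mathcal O(\mu)$. □

The rest of the argument is deterministic on the event of Lemma 5. Put $\vartheta=\lambda\sqrt\zeta$. For $S$ disjoint from $F$, define

$$\Phi(S)=\tfrac12\operatorname{dist}\big(v,\operatorname{range}B_{F\cup S}\big)^2+\tfrac12\vartheta^2|S|.$$

**Lemma 6.** *For every $\lambda\in[\lambda_0,2\lambda_0]$, we have $V(\lambda)=\frac12\vartheta^2|F|+\min_S\Phi(S)$.*

**Proof.** The upper bound follows from $\rho_\lambda\le\vartheta^2/2$.

For the lower bound, let $x^*$ be a global minimizer. Let $x'$ be its part outside $F$, and let $\rho(x')$ be the total penalty of that part. Let $F'\subseteq F$ be the set of coordinates in $F$ that are not outer. We show that $F'$ is empty.

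Let $\hat x$ be the least-squares fit on $F$. By Lemma 5(iv), its entries on $F$ are $m^2/\sqrt k+\mathcal O(\mu)$, and $m^2/\sqrt k\ge m^2\lambda_0/12$. The vector $h=x^*-\hat x$ is $3k$-sparse by Lemma 3. The inequality $\mathcal L_\lambda(x^*)\le\mathcal L_\lambda(\hat x)$ gives

$$\tfrac14\|h\|^2+\rho(x')\le\langle v^1,Bh\rangle+\mathcal O(\mu)\|x'\|_1+\tfrac12\vartheta^2|F'|.$$

The last term is $o(\|h\|^2)$, since $|h_j|\ge cm^2\lambda_0$ on $F'$. By (P3), $\lambda\|x'\|_1\le\rho(x')+\|h\|^2/2$, so the middle term can also be absorbed on the left. Hence $\|h\|^2+\rho(x')=\mathcal O(\ell\lambda_0^2)$ and $\|x'\|_1=\mathcal O(\ell\lambda_0)$.

Since $\mu\ell=o(m^2)$, Lemma 5(ii) shows that every entry of $B_F^+(v-Bx')$ is at least $m^2/(2\sqrt k)$. Replace $x_F^*$ by this vector. The loss decreases by at least $cm^4\lambda_0^2|F'|$, and the penalty increases by at most $\vartheta^2|F'|/2$. Thus $F'$ is empty, and

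$$V(\lambda)\ge\tfrac12\vartheta^2|F|+\tfrac12\|\Pi_0(v-Bx')\|^2+\rho(x').$$

We have $\|\Pi_0B_j\|^2\le1-\sigma/2\le1/\zeta$. The right side is therefore concave in each coordinate on $[0,\zeta\lambda]$ and on $[-\zeta\lambda,0]$. Moving the middle coordinates to endpoints without increasing it proves the lower bound. □

Call $\lambda$ *admissible* if $|\vartheta-H_l|\ge\lambda_0/(mT)$ for all $l$. There are $T$ distinct values $H_l$, so this excludes at most a fraction $2/m$ of $[\lambda_0,2\lambda_0]$. For admissible $\lambda$, let $t=\#\{l:H_l>\vartheta\}$. This is a multiple of $w$, and

$$H_t=\lambda_0\Big(3-\frac{5t}{2\ell}\Big)=\vartheta+\mathcal O(\lambda_0/T).\tag{12}$$

**Lemma 7.** *If $\lambda$ is admissible, then every minimizer $S$ of $\Phi$ satisfies $S\setminus D=L_t$.*

**Proof.** Write $\bar x=\bar x^{(t)}$ and $\bar u=\bar u^{(t)}$. Admissibility gives

$$|H_l-\vartheta|\ge\frac{\lambda_0}m\max\Big\{\frac1T,\frac{|l-t|}\ell\Big\}.$$

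The maximum is at least the geometric mean of its two terms, and $\mu^2\ell T\le m^{-88}$ by (10). Hence the error in Lemma 5(vi) is negligible compared with this bound. Consequently $|\bar u_j|>\vartheta$ on $L_t$, and $|\bar u_j|<\vartheta$ outside $L_t\cup D$. On $L$, the margin $||\bar u_l|-\vartheta|$ is at least half of the displayed bound. Outside $D\cup L$, it is at least $\vartheta/2$. On $D$, Lemma 5(v) gives $|\bar u_j|\le2\vartheta$.

Let $x$ be the least-squares fit of $\Pi_0v$ on $\tilde B_S$, with field $u$. It minimizes an $\ell_0$-penalized objective with unit columns. Coordinatewise optimality gives $u_j=x_j$ and $|u_j|\ge\vartheta$ on $S$, and $|u_j|\le\vartheta$ elsewhere. Also $|S|\le\vartheta^{-2}\le n/m^{60}$, since $\Phi(\emptyset)\le1/2$.

Let $X$ be the symmetric difference of $S\setminus D$ and $L_t$, and suppose that $r=|X|\ge1$. Put $h=x-\bar x$ and $g=u-\bar u=-\tilde Eh$. On $X$, $|g_j|$ is at least the margin of $j$. Counting the indices with small margin gives

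$$\frac{\|g_X\|}{\sqrt r}\ge\frac{c\lambda_0}m\max\Big\{\frac1T,\min\Big(\frac r\ell,1\Big)\Big\}.\tag{13}$$

For an upper bound, put $U=S\cup L_t\cup D$ and $Y=X\cup D$. By Lemma 5(iii),

$$\delta:=\|\tilde E_{UU}\|=\mathcal O\big(\mu\sqrt{m(\ell+r)}+m\kappa\big)=o(1).$$

We have $h=g$ on $U\setminus Y$, and $|h_j-g_j|\le3\vartheta$ on $Y$. Hence $\|h\|=\mathcal O(\lambda_0\sqrt{mr})$ and $\|h_{U\setminus Y}\|\le\delta\|h\|$. Splitting $h$ as in (7) gives

$$\|g_X\|\le\big(\mathcal O(\mu m\sqrt r)+\delta^2\big)\|h\|.$$

Since $\delta^2=\mathcal O(\mu m\sqrt r+\varrho)$, we obtain

$$\|g_X\|/\sqrt r=\mathcal O\big(\lambda_0(m^{3/2}\mu\sqrt r+\sqrt m\,\varrho)\big).\tag{14}$$

The term $\sqrt m\,\varrho$ is $o(1/(mT))$. If $r\le\ell$, then $m^{3/2}\mu\sqrt r=o\big(m^{-1}\sqrt{r/(\ell T)}\big)$. If $r>\ell$, then $m^{3/2}\mu\sqrt r=o(1/m)$, because $r\le2n/m^{60}$. In both cases (14) contradicts (13). □

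**Proof of Theorem 3.** Let $\lambda$ be admissible and put $z=B_D^t\Pi_tv$. For $J\subseteq D$, let $\operatorname{ed}(J)$ be the number of edges inside $J$. Then

$$\Phi(L_t\cup J)-\Phi(L_t)=\tfrac12\big(\vartheta^2|J|-z_J^t[(\Gamma_t)_{JJ}]^{-1}z_J\big).$$

By Lemma 5(v) and (12), $z=\chi\vartheta\mathbf 1+\mathcal O(\lambda_0\kappa/m^2)$ entrywise. By Lemma 5(i) and a Neumann series,

$$[(\Gamma_t)_{JJ}]^{-1}=(1-\sigma)^{-1}(I-\kappa M_{JJ})+\mathcal O(\varrho).$$

Therefore, uniformly in $J$,

$$\Phi(L_t\cup J)-\Phi(L_t)=-\tfrac12\vartheta^2\kappa\big(|J|-2\operatorname{ed}(J)+\mathcal O(1/m)\big).$$

Deleting an endpoint of an edge inside $J$ increases $|J|-2\operatorname{ed}(J)$. The maximum of this quantity is thus the independence number $\operatorname{ind}(\mathcal G)$. Lemmas 6 and 7 give

$$V(\lambda)=\tfrac12\vartheta^2|F|+\Phi(L_t)-\tfrac12\vartheta^2\kappa\big(\operatorname{ind}(\mathcal G)+\mathcal O(1/m)\big).$$

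The first two terms are computable in polynomial time, and $n^{-2}=o(\vartheta^2\kappa)$. Rounding to the nearest integer recovers $\operatorname{ind}(\mathcal G)$. □

**Remark 2.** *Estimation remains easy on these instances. Here $v^0=Bx^\circ$ with $\|x^\circ\|\ge cm^{-3/2}$, and step 2 of Algorithm 1 finds a point within $2\lambda\sqrt k$ of $x^\circ$ by Lemma 3. For $\lambda_0\le m^{-2}k^{-1/2}$, the relative error tends to zero. The difficulty lies in global minimization.*

## 5. Conclusions

For isotropic Gaussian matrices, worst-case sign data and most regularization parameters, we have located the threshold for global minimization of least squares with MCP at $n\approx\min\{k/(1-1/\zeta),k^2\}$, up to subpolynomial factors and in the polynomial regime of Corollary 2. Thus restricted convexity is not the boundary of tractability. For the $\ell_0$ penalty, the boundary is $n\approx k^2$, and the lower bound rests on NP-hardness rather than on a planted hypothesis.

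Two questions remain open. We have not shown hardness below the threshold when the signs follow model (1) with a signal independent of the matrix. We have also not treated covariances with correlations of constant size, which violate Assumption 1.
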